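# A CAPACITY CRITERION FOR MEETING THE REWARD GOAL EXACTLY IN DISCOUNTED PIECEWISE DETERMINISTIC MARKOV DECISION PROCESSES WITH BOUNDED JUMP-TO-DISCOUNT RATIO

Claude

*Autonomous unpublished manuscript*

We ask when a policy can make the total discounted reward equal to the reward goal with positive probability. Actions are held fixed between jumps, the accumulated discount diverges, the ratio of reward rate to discount rate is bounded, and the jump rate is at most $\beta$ times the discount rate. A *level* is the total reward earned when no jump occurs. Consider all such models whose levels lie in a given interval, differ from the goal, and accumulate only on a given nowhere dense compact set $F$. If the goal, $F$ and the ends of the interval are separated, the largest probability of meeting the goal exactly is comparable to a nonlinear capacity of $F$. For $\beta\le 1/2$ the critical Hausdorff dimension is $(1-2\beta)/(1-\beta)$. For $\beta>1/2$ one accumulation point is enough. At goals outside the closure of the levels, zero capacity is necessary and sufficient for each of two properties to hold throughout the class: uniqueness of the normalized solution of the risk probability optimality equation, and existence of an optimal policy when the action space is finite.

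*Keywords:* piecewise deterministic Markov decision processes, risk probability criterion, optimality equation, atoms, Wolff potential, Hausdorff dimension

*Classification:* 90C40, 31C45, 60J76

## 1. INTRODUCTION

In a piecewise deterministic Markov decision process (PDMDP), the risk probability criterion asks for a policy that minimizes $P(Z\le\lambda)$, where $Z$ is the total discounted reward and $\lambda$ is the reward goal. We call the event $\{Z=\lambda\}$ a *tie*. In a model that keeps jumping, the optimality equation cannot distinguish $P(Z\le\lambda)$ from $P(Z<\lambda)$, so ties limit what the equation determines. The earlier work falls into three groups.

(i) *Discrete time.* The discounted threshold problem was developed by White [20], Wu and Lin [21], and Ohtsubo and Toyonaga [16]. Strict and non-strict thresholds are compared in [17]. Bertrand et al. [6] study algorithms for the probability of an exact discounted sum in finite models.

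(ii) *Continuous time.* Huo, Zou and Guo [13] and Wen, Huo and Guo [19] obtain optimal policies under first passage conditions. Huo, Cui and Wen [12], whose model we use, state uniqueness and existence under non-explosion and a continuity-compactness condition. Those hypotheses are not sufficient; see Remark 3.9.

(iii) *Atoms without control.* A convergent perpetuity with independent, identically distributed terms and non-zero discount factors has an atom only if it is constant [10, 3]. The same holds for exponential integrals of Lévy processes [5]. Degeneracy under Markov modulation is studied in [2].

The model of [12] has a feature that makes ties delicate. The controller sees the remaining goal, but must hold each action for a random time. Our question is: **how rich must the available rewards be for a policy to meet the goal exactly?**

Suppose Assumption 2.1 below holds, so that in particular the jump rate is at most $\beta$ times the discount rate. Let $\Gamma$ be the closure of the set of levels. Consider the class of models in which $\Gamma$ accumulates only on a compact set $F$, and goals $\lambda\notin\Gamma$. We prove three results.

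(i) Let $F$ be nowhere dense, let $\Gamma$ lie in a fixed interval, and let $\lambda$, $F$ and the ends of the interval be separated. Then the largest probability of a tie in the class is comparable to a capacity $\operatorname{Cap}_\beta(F)$ (Theorem 3.5).

(ii) For $\beta\le1/2$, this capacity vanishes if $F$ has $\sigma$-finite Hausdorff measure in dimension
$$d_\beta=\frac{1-2\beta}{1-\beta},$$
and it is positive if $\dim_HF>d_\beta$. For $\beta>1/2$ it vanishes only when $F$ is empty (Proposition 3.6).

(iii) For $F\subset(0,\infty)$, zero capacity is equivalent to uniqueness of the normalized solution of the optimality equation at these goals throughout the class. It is also equivalent to existence of optimal policies at these goals in all its models with a finite action space (Theorem 3.8).

No first passage or recurrence condition is used, and the state space is any Borel space. The criterion is exact for the class. When the capacity is positive, it does not decide whether a particular model has ties. This is the situation whenever a level varies along the flow, since $\Gamma$ then contains an interval.

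The proof uses an explicit potential built from a power of a Cauchy transform. It is superharmonic for every choice of action, and almost harmonic for a suitable choice. Potentials of this form were introduced on the ball by Cohn and Verbitsky [8], as holomorphic versions of the potentials of Hedberg and Wolff [11]. Wolff potentials were used for fully nonlinear equations by Labutin [14], and complex methods for extremal elliptic operators by Astala, Iwaniec and Martin [4]. To my knowledge, the one-step identity (11) and the connection between ties and capacity are new.

Section 2 sets up the model and the capacity. Section 3 contains the results and their proofs, and Section 4 gives two examples.

## 2. THE CONTROL MODEL

As in [12], a model is a collection
$$\{E,\ (A(x)\subseteq A,\ x\in E),\ q(dy|x,a),\ \phi(x,t),\ r(x,a),\ \alpha(x)\}.$$

(a) $E$ and $A$ are Borel spaces. The set $K=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map.

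(b) $q$ is a conservative and stable transition rate, with jump rate $q_x(a)=-q(\{x\}|x,a)$.

(c) $\phi$ is a Borel flow, continuous in time, and $A(x)\subseteq A(\phi(x,t))$ for $t\ge0$.

(d) The reward rate $r\ge0$ and the discount rate $\alpha>0$ are Borel.

An action is chosen at time $S_0=0$ and at each jump time $S_n$, and is held until the next jump. A policy $\pi\in\Pi$ makes these choices as Borel functions of the history. A stationary policy $f$ uses only the current state and the remaining goal. Put
$$D(x,t)=\int_0^t\alpha(\phi(x,s))\,ds,\qquad Q(x,a,t)=\int_0^tq_{\phi(x,s)}(a)\,ds,$$
$$R(x,a,t)=\int_0^te^{-D(x,s)}r(\phi(x,s),a)\,ds .$$

**Assumption 2.1.** For each $x$, the function $D(x,t)$ is finite and tends to infinity with $t$. There are constants $\bar r<\infty$ and $\beta>0$ such that
$$r(x,a)\le\bar r\,\alpha(x),\qquad q_x(a)\le\beta\,\alpha(x),\qquad (x,a)\in K .$$

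This assumption is in force except in Example 4.2. It allows unbounded transition rates.

Let $\xi_t$ and $a_t$ be the state and action at time $t<S_\infty=\lim S_n$, and let $D_t=\int_0^t\alpha(\xi_s)ds$. The total reward and the remaining goal are
$$Z=\int_0^{S_\infty}e^{-D_s}r(\xi_s,a_s)\,ds,\qquad \Lambda_t=e^{D_t}\Big(\lambda-\int_0^te^{-D_s}r(\xi_s,a_s)\,ds\Big).$$
The value function is $U^*(x,\lambda)=\inf_\pi P^\pi_{(x,\lambda)}(Z\le\lambda)$.

We use $D_t$ as a clock. On this clock the jump intensity is $q_x(a)/\alpha(x)\le\beta$. The process can therefore be built from a Poisson process of rate $\beta$, by accepting each point as a jump with probability $q_x(a)/(\beta\alpha(x))$ at the current pair $(x,a)$. In particular $D_t\to\infty$ as $t\uparrow S_\infty$, so we need no non-explosion hypothesis. Moreover,
$$\Lambda_t=Z_t+e^{D_t}(\lambda-Z),\qquad Z_t:=e^{D_t}\int_t^{S_\infty}e^{-D_s}r(\xi_s,a_s)\,ds\in[0,\bar r].\tag{1}$$
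Thus $\Lambda_t\to+\infty$ if $Z<\lambda$, $\Lambda_t\to-\infty$ if $Z>\lambda$, and $\Lambda_t$ stays bounded on a tie.

**Definition 2.2.** The *level* of $(x,a)\in K$ is $\rho(x,a)=R(x,a,\infty)$. Let $\Gamma$ be the closure of $\rho(K)$, and let $\Gamma'$ be its set of accumulation points. For a compact set $F$, let $\mathcal M_\beta(F)$ be the class of models that satisfy Assumption 2.1 with the given $\beta$ and have $\Gamma'\subseteq F$.

For a trivial flow, $\rho(x,a)=r(x,a)/\alpha(x)$.

Write $B(z,t)=(z-t,z+t)$, and let $\mathcal P(F)$ be the set of probability measures on $F$.

**Definition 2.3.** For $0<\beta<1$ and a non-empty compact set $F\subset\mathbb R$, put
$$W_\mu(z)=\int_0^1\mu(B(z,t))^{1-\beta}\,t^{2\beta-2}\,dt,\qquad \operatorname{Cap}_\beta(F)=\Big(\inf_{\nu\in\mathcal P(F)}\int W_\nu\,d\nu\Big)^{-1}.$$
For $\beta\ge1$ and non-empty $F$, put $\operatorname{Cap}_\beta(F)=1$. In all cases $\operatorname{Cap}_\beta(\emptyset)=0$.

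**Remark 2.4.** For $\beta\le1/2$, Wolff's inequality [11; 1, Section 4.5] makes $\operatorname{Cap}_\beta$ comparable to $C_{s,p}^{\,1-\beta}$. Here $C_{s,p}$ is the Bessel capacity with $s=\beta/(2-\beta)$ and $p=(2-\beta)/(1-\beta)$. We do not use this fact.

## 3. MAIN RESULTS

Fix $J=[b_0,b_1]$ with $0\le b_0<b_1$, and write $|J|=b_1-b_0$. Until Theorem 3.5, constants $c,C,c_j,C_j$ are positive and depend only on $\beta$ and $J$.

Let $Y$ satisfy $P(Y>y)=y^{-\beta}$ for $y\ge1$. A *level chain* over a compact set $\Gamma\subseteq J$ is a sequence
$$L_{n+1}=k_n+(L_n-k_n)Y_{n+1},\qquad L_0=\lambda\in J,\tag{2}$$
adapted to a filtration $(\mathcal F_n)$. Here $k_n\in\Gamma$ is $\mathcal F_n$-measurable, and $Y_{n+1}$ is a copy of $Y$ independent of $\mathcal F_n$. Put
$$h_n=|L_n-k_n|,\qquad \tau=\inf\{n:L_n\notin J\}.$$
After time $\tau$, each step multiplies the distance to $J$ by at least $Y_{n+1}$. Hence $L_n\to\pm\infty$ almost surely on $\{\tau<\infty\}$.

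**Lemma 3.1.** Suppose that the level set $\Gamma\subseteq J$ of a model has empty interior. For every $x$, $\pi$ and $\lambda\in J$ there is a level chain over $\Gamma$ with $P^\pi_{(x,\lambda)}(Z=\lambda)=P(\tau=\infty)$.

*Proof.* The function
$$t\mapsto\rho(\phi(x,t),a)=e^{D(x,t)}\big(\rho(x,a)-R(x,a,t)\big)$$
is continuous and takes values in $\Gamma$. It is therefore a constant $k$, and $R(x,a,t)=k(1-e^{-D(x,t)})$. Consequently, between jumps, $\Lambda_t-k$ is proportional to $e^{D_t}$.

Use the Poisson construction of Section 2. Let $L_n$ and $k_n$ be the remaining goal and the level just after the $n$th Poisson point, whether or not it is accepted. Let $\log Y_{n+1}$ be the next Poisson spacing. Then (2) holds, and (1) identifies the tie with $\{\tau=\infty\}$. □

**Lemma 3.2.** Every level chain has the following properties.

(a) $\mathbb E\sum_{n<\tau}h_n^\beta\le|J|^\beta$.

(b) If $\beta<1$, then $\mathbb E[|L_\tau|^{\beta^2};\tau<\infty]\le C$.

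(c) If $\lambda\notin\Gamma$, then almost surely on $\{\tau=\infty\}$ all cluster points of $(L_n)$ belong to $\Gamma'$.

*Proof.* (a) On $\{\tau>n\}$, the inequality $h_nY_{n+1}>|J|$ forces $\tau=n+1$. Hence $P(\tau=n+1|\mathcal F_n)\ge(h_n/|J|)^\beta$ on this event. Take expectations and sum over $n$.

(b) On $\{\tau>n,\ h_n>0\}$, the event $\{\tau=n+1\}$ has the form $\{Y_{n+1}>y_n\}$, where $y_n\ge1$ is $\mathcal F_n$-measurable and $h_ny_n\le|J|$. Given $\mathcal F_n$ and this event, $Y_{n+1}/y_n$ has the law of $Y$. So the conditional law of $|L_\tau|$ is dominated by that of $b_1+|J|Y$, which has a finite moment of order $\beta^2<\beta$.

(c) We have $P(|L_{n+1}-L_n|>\varepsilon\,|\,\mathcal F_n)\le(h_n/\varepsilon)^\beta$. By (a) and the Borel–Cantelli lemma, $h_n\to0$ and $L_{n+1}-L_n\to0$ on $\{\tau=\infty\}$. Hence the cluster points lie in $\Gamma$, and $k_{n+1}-k_n\to0$.

Suppose an isolated point $k$ of $\Gamma$ is a cluster point. Then $k_n=k$ for all large $n$, so $h_n$ is eventually nondecreasing. Since $h_n\to0$, we get $L_n=k$ for large $n$. But the isolated points form a countable set that does not contain $L_0$. Each step either leaves $L_n$ unchanged or has a conditional density, so this set is almost surely never visited. □

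We now construct the potential. Let $0<\beta<1$, and let $\mu\in\mathcal P(J)$ have support $F_\mu$. For $\operatorname{Im}\zeta>0$ put
$$\mathcal C(\zeta)=\int\frac{i}{\zeta-s}\,\mu(ds),\qquad\Phi(\zeta)=\mathcal C(\zeta)^{1-\beta}.$$
We have $\operatorname{Re}\mathcal C>0$ and take the principal power, so
$$|\arg\Phi|<\pi(1-\beta)/2.\tag{3}$$
For $\operatorname{Im}\zeta\ge0$ define
$$u(\zeta)=\int_0^\infty\Big(\operatorname{Re}\Phi(\zeta+it)-t^{\beta-1}I_{\{t>1\}}\Big)\,t^{\beta-1}\,dt.\tag{4}$$

**Lemma 3.3.** On the real line, $u$ has the following properties.

(a) It is lower semicontinuous, with values in $(-\infty,\infty]$, and
$$c_1W_\mu(z)-C_1(1+|z|)^{\beta^2}\le u(z)\le C_1(1+W_\mu(z)).$$

(b) $\mathbb E\,u(k+(z-k)Y)\le u(z)$ for all $z,k\in\mathbb R$.

(c) Suppose $\overline W=\sup_{\mathbb R}W_\mu<\infty$. There is a Borel map $\sigma:J\setminus F_\mu\to\{-1,1\}$ such that, for all $z\in J\setminus F_\mu$ and $h>0$,
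$$u(z)-\mathbb E\,u\big(z+\sigma(z)h(Y-1)\big)\le\frac{C_2(1+\overline W)\,h}{\operatorname{dist}(z,F_\mu)}.$$

(d) It is increasing to the left of $\min F_\mu$ and decreasing to the right of $\max F_\mu$. At points of $J$ in these two regions, $|u'|\ge c_2$.

*Proof.* (a) Write $u=u_0+u_1$, splitting (4) at $t=1$. Let $\zeta=z+iy$ with $0\le y\le1$.

The number $w=t\,\mathcal C(\zeta+it)$ lies in the closed right half of the unit disc, and $|w-1|\le(|\zeta|+b_1)/t$. On this half disc, $|w^{1-\beta}-1|\le C|w-1|^{\beta^2}$. Since $2\beta-2-\beta^2<-1$, the function $u_1$ is continuous and
$$-C(1+|z|)^{\beta^2}\le u_1(\zeta)\le0.\tag{5}$$

By (3), $\operatorname{Re}\Phi\ge\sin(\pi\beta/2)(\operatorname{Re}\mathcal C)^{1-\beta}$. Also $\operatorname{Re}\mathcal C(z+it)\ge\mu(B(z,t))/(2t)$. Therefore $u_0\ge0$ and $u_0(z)\ge c_1W_\mu(z)$. Fatou's lemma shows that $u_0$ is lower semicontinuous.

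For the upper bound, put $\omega_l=2^l\mu(B(z,2^{-l}))$. If $2^{-j-1}<t\le2^{-j}$ with $j\ge0$, then
$$|\mathcal C(\zeta+it)|\le\int\frac{\mu(ds)}{\max(t,|z-s|)}\le1+2\sum_{l=0}^j\omega_l .$$
The power $1-\beta$ is subadditive, so
$$u_0(\zeta)\le C\sum_{j\ge0}2^{-j\beta}\Big(1+\sum_{l\le j}\omega_l^{1-\beta}\Big)\le C\Big(1+\sum_{l\ge0}2^{-l\beta}\omega_l^{1-\beta}\Big)\le C(1+W_\mu(z)).\tag{6}$$
In the last step, the term with index $l\ge1$ is compared with the part of $W_\mu(z)$ over $2^{-l}<t<2^{1-l}$. This proves (a).

The majorant just used does not depend on $y$. Hence
$$u(z+iy)\to u(z)\qquad(y\downarrow0),\tag{7}$$
by dominated convergence when $W_\mu(z)<\infty$ and by Fatou's lemma otherwise.

(b) For $\sigma=\pm1$ put $g_\sigma=\operatorname{Re}(e^{-i\sigma\pi\beta/2}\Phi)$. By (3), both functions are nonnegative.

At infinity, $\Phi(\zeta)=O(|\zeta|^{\beta-1})$ and $\Phi'(\zeta)=O(|\zeta|^{\beta-2})$, uniformly in the upper half-plane. For $\operatorname{Im}\zeta>0$ we may therefore differentiate (4) in the real direction. By Cauchy's theorem we may also rotate the ray of integration:
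$$\int_0^\infty\Phi'(\zeta+it)t^{\beta-1}dt=e^{-i\sigma\pi\beta/2}\int_0^\infty\Phi'(\zeta+\sigma t)t^{\beta-1}dt .$$
Taking real parts gives, for both signs,
$$\partial_zu(\zeta)=\int_0^\infty\partial_zg_\sigma(\zeta+\sigma t)\,t^{\beta-1}dt.\tag{8}$$

For $h>0$ let $\Delta_\sigma(\zeta,h)=u(\zeta)-\mathbb E\,u(\zeta+\sigma h(Y-1))$. Since $P(h(Y-1)>s)=(h/(h+s))^\beta$, equation (8) and Fubini's theorem give
$$\Delta_\sigma(\zeta,h)=-\sigma\int_0^\infty\partial_zu(\zeta+\sigma s)\Big(\frac h{h+s}\Big)^\beta ds=-\int_0^\infty\frac d{dv}\big[g_\sigma(\zeta+\sigma v)\big]\,\psi(v)\,dv,\tag{9}$$
where
$$\psi(v)=\int_0^v\Big(\frac h{h+v-t}\Big)^\beta t^{\beta-1}dt=h^\beta\int_0^{v/(h+v)}w^{\beta-1}(1-w)^{-\beta}dw.\tag{10}$$
The function $\psi$ is bounded and $\Phi'$ is integrable along the ray, which justifies the use of Fubini's theorem. From (10), $\psi(0)=0$ and $\psi'(v)=hv^{\beta-1}/(h+v)$. Integrating (9) by parts yields
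$$\Delta_\sigma(\zeta,h)=\int_0^\infty g_\sigma(\zeta+\sigma v)\,\frac{h}{h+v}\,v^{\beta-1}\,dv\ \ge\ 0.\tag{11}$$

For $z\ne k$, take $h=|z-k|$, $\sigma=\operatorname{sgn}(z-k)$ and $\zeta=z+iy$. Let $y\downarrow0$, using (7) and Fatou's lemma with the integrable lower bound supplied by (5). This proves (b); the case $z=k$ is trivial.

(c) For real $z\notin F_\mu$ put $H(z)=\int(z-s)^{-1}\mu(ds)$. Then $\mathcal C(z)=iH(z)$, and $g_\sigma$ extends continuously to these points with
$$g_\sigma(z)=\sin(\pi\beta)\,\max\{\sigma H(z),0\}^{1-\beta}.\tag{12}$$
Set $\sigma(z)=-1$ if $H(z)\ge0$, and $\sigma(z)=1$ otherwise.

Fix $z$, and write $\sigma=\sigma(z)$ and $\delta=\operatorname{dist}(z,F_\mu)$. The function $H$ decreases on each component of $\mathbb R\setminus F_\mu$. Hence $g_\sigma(z+\sigma v)=0$ for $0\le v\le\delta/2$. For $v\ge\delta/2$ we have
$$\frac h{h+v}\le h\Big(1+\frac2\delta\Big)\frac1{1+v}.$$
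Splitting (11) at $\delta/2$ gives, as $y\downarrow0$,
$$\Delta_\sigma(z+iy,h)\le o(1)+h(1+2/\delta)\,\Delta_\sigma(z+iy,1).$$
By (5) and (6), $\Delta_\sigma(z+iy,1)\le C(1+\overline W)$. The same bounds let us pass to the limit on the left by dominated convergence. Since $\delta\le|J|$, part (c) follows.

(d) For $z>\max F_\mu$ we have $H(z)\ge1/(z-b_0)$ and, by Jensen's inequality, $-H'\ge H^2$. Thus (12) gives $-g_1'(z)\ge c\,(z-b_0)^{\beta-2}$.

In the quadrant $\operatorname{Re}\zeta>\max F_\mu$, $\operatorname{Im}\zeta\ge0$, the function $\mathcal C$ has no zeros and $\Phi'$ is continuous. So (8) with $\sigma=1$ passes to the real boundary, locally uniformly. We obtain
$$-u'(z)\ge c\int_0^\infty(z-b_0+t)^{\beta-2}t^{\beta-1}dt .$$
The right side is positive, and is at least a constant $c_2$ for $z\le b_1$. The region to the left is treated in the same way with $\sigma=-1$. □

**Lemma 3.4.** Let $0<\beta<1$, let $F\subseteq J$ be non-empty and compact, and put $\mathcal I=1/\operatorname{Cap}_\beta(F)\le\infty$. Then $\mathcal I\ge c$, and the following hold.

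(a) For every $\mathcal I'<\mathcal I$ there is $\mu\in\mathcal P(F)$ with $W_\mu\ge\mathcal I'$ on $F$.

(b) If $\mathcal I<\infty$, there is $\mu\in\mathcal P(F)$ with $W_\mu\le C\mathcal I$ on $\mathbb R$.

*Proof.* Divide $J$ into $N$ intervals $J_l$ of length less than $1/2$. For $t\ge1/2$ and $\nu\in\mathcal P(F)$,
$$\int\nu(B(z,t))^{1-\beta}\nu(dz)\ge\sum_l\nu(J_l)^2\ge1/N .$$
Hence $\mathcal I\ge1/(2N)$.

(a) Let $W^\varepsilon_\mu$ be the part of $W_\mu$ over $\varepsilon<t<1$. If $\mu_n\to\mu$ weakly and $z_n\to z$, then $\mu_n(B(z_n,t))\to\mu(B(z,t))$ for all but countably many $t$. So $W^\varepsilon_\mu(z)$ is jointly continuous in $(\mu,z)$.

The function $\int W^\varepsilon_\mu d\nu$ is therefore continuous on the compact convex set $\mathcal P(F)^2$. It is concave in $\mu$ and affine in $\nu$. The minimax theorem [18] gives
$$\max_\mu\min_{z\in F}W^\varepsilon_\mu(z)=\min_\nu\max_\mu\int W^\varepsilon_\mu\,d\nu\ \ge\ \min_\nu\int W^\varepsilon_\nu\,d\nu .$$
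As $\varepsilon\downarrow0$, the continuous functions $\nu\mapsto\int W_\nu^\varepsilon d\nu$ increase. By compactness, their minima converge to the infimum of their limit, which is $\mathcal I$.

(b) Choose $\nu$ with $\int W_\nu d\nu\le2\mathcal I$. Since $W_\nu$ is lower semicontinuous, the set $F_0=\{z\in F:W_\nu(z)\le4\mathcal I\}$ is compact. Also $\nu(F_0)\ge1/2$.

Let $\mu=\nu(\cdot\,|F_0)$. If $z'$ is a point of $F_0$ nearest to $z$, then $\mu(B(z,t))\le2\nu(B(z',2t))$ for every $t$. Hence $W_\mu(z)\le C(1+W_\nu(z'))\le C\mathcal I$. □

**Theorem 3.5.** Let $\beta>0$ and $\eta>0$. There are $c,C>0$, depending only on $\beta$, $\eta$ and $J$, such that the following hold for every compact $F\subseteq J$ and every $\lambda\in J\setminus F$.

(a) Suppose $F$ has empty interior and $\operatorname{dist}(\lambda,F)\ge\eta$. For every model in $\mathcal M_\beta(F)$ with $\Gamma\subseteq J\setminus\{\lambda\}$, every state $x$ and every policy $\pi$,
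$$P^\pi_{(x,\lambda)}(Z=\lambda)\le C\operatorname{Cap}_\beta(F).$$

(b) Suppose $F\cup\{\lambda\}\subseteq[b_0+\eta,b_1-\eta]$. There are a two-state model in $\mathcal M_\beta(F)$ with $\Gamma\subseteq J\setminus\{\lambda\}$ and a stationary policy $f$ such that, for both states $x$,
$$P^f_{(x,\lambda)}(Z=\lambda)\ge c\operatorname{Cap}_\beta(F).$$

*Proof.* (a) Any interval contained in $\Gamma$ would lie in $\Gamma'\subseteq F$. So $\Gamma$ has empty interior and Lemma 3.1 applies. If $F$ is empty, Lemma 3.2(c) gives $P(\tau=\infty)=0$. If $F$ is non-empty and $\beta\ge1$, the bound holds with $C=1$.

In the remaining case, take $0<\mathcal I'<\mathcal I$, the measure $\mu$ of Lemma 3.4(a), and its potential $u$. Since $\operatorname{dist}(\lambda,F)\ge\eta$, Lemma 3.3(a) gives $u(\lambda)\le C$. Put
$$\Xi=C_1\big(1+b_1+|L_\tau|I_{\{\tau<\infty\}}\big)^{\beta^2}.$$
Then $u(L_{n\wedge\tau})+\Xi\ge0$, and $\mathbb E\,\Xi\le C$ by Lemma 3.2(b). Lemma 3.3(b) gives $\mathbb E\,u(L_{n\wedge\tau})\le u(\lambda)$.

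On $\{\tau=\infty\}$ all cluster points of $(L_n)$ lie in $F$. By Lemma 3.3(a), on this event
$$\liminf_n\,\big(u(L_n)+\Xi\big)\ge c_1\mathcal I'.$$
Fatou's lemma now gives $c_1\mathcal I'P(\tau=\infty)\le C$. Let $\mathcal I'\uparrow\mathcal I$.

(b) We use the model with $E=\{0,1\}$, trivial flow, $\alpha=1$, $A(x)=\Gamma$ and $r(x,k)=k$, in which the state flips at rate $\beta$. Under a policy $f(x,z)=\kappa(z)$, the remaining goal at the jump times is the chain (2) with $k_n=\kappa(L_n)$. We must choose $\Gamma$ and $\kappa$.

If $\operatorname{Cap}_\beta(F)=0$, take $\Gamma=\{b_0,b_1\}$ and any $\kappa$. If $\beta\ge1$, use the construction below with $3/4$ in place of $\beta$. This suffices because $\operatorname{Cap}_{3/4}(F)\ge1/2$ for non-empty $F$. So assume $\beta<1$ and $\mathcal I<\infty$.

Take $\mu$ from Lemma 3.4(b), so that its potential satisfies $u\le C_3\mathcal I$. Let $m=\max\{u(b_0),u(b_1)\}$. By Lemma 3.3, $m\ge-C$ and $u\le m$ outside $J$. Suppose that $m=u(b_1)$; the other case is symmetric. With $\varepsilon=c_2\eta/4$, Lemma 3.3(d) gives
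$$u\ge m+2\varepsilon\quad\text{on }J_*:=(b_1-\eta,\ b_1-\eta/2).$$
Choose $\theta>0$ such that $C_2(1+\overline W)\,\theta\,|J|^\beta\le\varepsilon$.

For $j\ge0$ put $\delta_j=2^{-j}|J|$ and
$$\Sigma_j=\{z\in(b_0,b_1):\ \delta_{j+1}<\operatorname{dist}(z,F_\mu)\le\delta_j\}.$$
Choose a finite grid in $J$ that contains $b_0$ and $b_1$, avoids $\lambda$, and has mesh at most $\min\{\delta_j,(\theta\delta_{j+1})^{1/(1-\beta)}\}$. For $z\in\Sigma_j$, let $\kappa(z)$ be the nearest point of this grid strictly on the side $-\sigma(z)$ of $z$. Then $\kappa(z)=z-\sigma(z)h$, where
$$h>0,\qquad h^{1-\beta}\le\theta\operatorname{dist}(z,F_\mu).\tag{13}$$
Put $\kappa(z)=z$ on $F_\mu$, $\kappa(z)=b_1$ for $z\le b_0$, and $\kappa(z)=b_0$ for $z\ge b_1$. Finally, redefine $\kappa(\lambda)=b_0$.

The map $\kappa$ is Borel. Let $\Gamma$ be its range. Each $\Sigma_j$ contributes finitely many points, and those chosen from its grid lie within $2\delta_j$ of $F_\mu$. Hence $\Gamma$ is compact, $\Gamma'\subseteq F$, and $\lambda\notin\Gamma$.

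Start the chain at $z\in J_*$. It almost surely avoids $\lambda$, $b_0$ and $b_1$, and it does not move once it is in $F_\mu$. By Lemma 3.3(c), inequality (13) and Lemma 3.2(a),
$$\mathbb E\,u(L_{n\wedge\tau})\ge u(z)-C_2(1+\overline W)\,\theta\ \mathbb E\sum_{j<\tau}h_j^\beta\ \ge\ m+\varepsilon .$$
On the other hand,
$$\mathbb E\,u(L_{n\wedge\tau})\le m+(C_3\mathcal I-m)P(\tau>n).$$
Since $m\ge-C$ and $\mathcal I\ge c$, it follows that $P(\tau=\infty)\ge c/\mathcal I$.

Starting from $\lambda$, the first step is $L_1=b_0+(\lambda-b_0)Y_1$. It lands in $J_*$ with probability at least
$$\eta^\beta\big[(|J|-\eta)^{-\beta}-(|J|-\eta/2)^{-\beta}\big]>0.$$
The Markov property and (1) complete the proof. □

The next statement is the usual comparison between nonlinear capacity and Hausdorff measure [1, Section 5.1], with our parameters.

**Proposition 3.6.** Let $F\subset\mathbb R$ be compact.

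(a) Let $0<\beta\le1/2$. If $F$ has $\sigma$-finite $d_\beta$-dimensional Hausdorff measure, then $\operatorname{Cap}_\beta(F)=0$. If $\dim_HF>d_\beta$, then $\operatorname{Cap}_\beta(F)>0$.

(b) If $\beta>1/2$, then $\operatorname{Cap}_\beta(F)=0$ only when $F$ is empty.

*Proof.* (a) With $d=d_\beta$,
$$W_\nu(z)=\int_0^1\Big(\frac{\nu(B(z,t))}{t^{d}}\Big)^{1-\beta}\frac{dt}t .$$
If $\dim_HF>d$, Frostman's lemma [15, Theorem 8.8] gives $\nu\in\mathcal P(F)$ with $\nu(B(z,t))\le Ct^{s}$ for some $s>d$. Then $W_\nu$ is bounded.

Suppose now that $\int W_\nu d\nu<\infty$. Considering the integral over $(t,2t)$ shows that $t^{-d}\nu(B(z,t))\to0$ as $t\downarrow0$, for $\nu$-almost every $z$. For $d>0$, the density theorem [15, Theorem 6.9] then implies that $\nu$ vanishes on sets of finite $d$-dimensional measure. For $d=0$, the limit says directly that $\nu$ has no atoms. In either case, $\nu$ cannot be carried by a set of $\sigma$-finite measure.

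(b) For $1/2<\beta<1$, every probability measure satisfies $W_\nu\le1/(2\beta-1)$. For $\beta\ge1$ the claim is the definition. □

We turn to the optimality equation $U=MU$ of [12]. Here $MU(x,\lambda)=\inf_{a\in A(x)}M^aU(x,\lambda)$, with
$$\begin{aligned}M^aU(x,\lambda)={}&I_{\{\rho(x,a)\le\lambda\}}\,e^{-Q(x,a,\infty)}\\&+\int_0^\infty\!\!\int_{E\setminus\{\phi(x,t)\}}U\big(y,\,e^{D(x,t)}(\lambda-R(x,a,t))\big)\,e^{-Q(x,a,t)}\,q(dy|\phi(x,t),a)\,dt .\end{aligned}$$
For a stationary policy $f$, the operator $M^f$ uses $a=f(x,\lambda)$. Call $U:E\times\mathbb R\to[0,1]$ *normalized* if it is lower semianalytic, vanishes for $\lambda<0$, and equals one for all $\lambda$ above some constant.

The operator $M$ preserves lower semianalyticity, and the infimum has universally measurable $\varepsilon$-minimizers [7, Propositions 7.47, 7.48 and 7.50]. For a fixed initial pair, a policy made of such selectors can be changed on null sets into a Borel policy. When $A$ is finite, $M$ preserves Borel functions and has Borel minimizers for them.

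The following verification argument is standard, in the tradition of Dubins and Savage [9]; compare [16, 17].

**Lemma 3.7.** The function $U^*$ is a normalized solution of $U=MU$, and it is Borel if $A$ is finite. Every normalized solution satisfies
$$\inf_\pi P^\pi_{(x,\lambda)}(Z<\lambda)\le U(x,\lambda)\le U^*(x,\lambda).$$
If a stationary policy $f$ satisfies $M^fU^*=U^*$, then $P^f_{(x,\lambda)}(Z<\lambda)\le U^*(x,\lambda)$.

*Proof.* Let $U$ be a normalized solution. Put $V_n=U(\xi_{S_n},\Lambda_{S_n})$ if $S_n<\infty$, and $V_n=I_{\{Z\le\lambda\}}$ otherwise. On $\{S_n<\infty\}$, the conditional mean of $V_{n+1}$ is $M^aU(\xi_{S_n},\Lambda_{S_n})$, where $a$ is the chosen action. By (1), $V_n\to1$ on $\{Z<\lambda\}$ and $V_n\to0$ on $\{Z>\lambda\}$.

Under every policy, $(V_n)$ is a submartingale. Hence $U(x,\lambda)\le P^\pi_{(x,\lambda)}(Z\le\lambda)$, and so $U\le U^*$. Using an $\varepsilon2^{-n-1}$-minimizer at decision $n$ gives $\mathbb EV_n\le U(x,\lambda)+\varepsilon$ for all $n$. Thus $P^\pi_{(x,\lambda)}(Z<\lambda)\le U(x,\lambda)+\varepsilon$ for that policy. With an exact minimizer we may take $\varepsilon=0$.

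It remains to show that $U^*$ is a solution. Let $U_0=I_{[0,\infty)}(\lambda)$ and $U_{n+1}=MU_n$. These functions decrease, vanish for $\lambda<0$, and equal one for $\lambda\ge\bar r$. Infima commute with decreasing limits, so their limit $\tilde U$ is a normalized solution. In particular $\tilde U\le U^*$.

Conversely, $Z\le\lambda$ forces the remaining goal to stay nonnegative. Use near-minimizers for $U_{n-1},\dots,U_0$ at the first $n$ decisions. This gives a policy with $P^\pi_{(x,\lambda)}(Z\le\lambda)\le U_n(x,\lambda)+\varepsilon$. Therefore $U^*=\tilde U$. □

**Theorem 3.8.** Let $\beta>0$ and let $F\subset(0,\infty)$ be compact. The following are equivalent.

(a) $\operatorname{Cap}_\beta(F)=0$.

(b) In every model of $\mathcal M_\beta(F)$, $P^\pi_{(x,\lambda)}(Z=\lambda)=0$ for all $x$, $\pi$ and $\lambda\notin\Gamma$.

(c) In every model of $\mathcal M_\beta(F)$, every normalized solution of $U=MU$ equals $U^*$ on $E\times(\mathbb R\setminus\Gamma)$.

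(d) In every model of $\mathcal M_\beta(F)$ with finite $A$, an optimal policy exists for each $x$ and each $\lambda\notin\Gamma$.

When these conditions hold, in any model of the class, every stationary $f$ with $M^fU^*=U^*$ is optimal at all pairs $(x,\lambda)$ with $\lambda\notin\Gamma$.

*Proof.* Assume (a). Then $\operatorname{Cap}_\beta(\Gamma')=0$, and $\Gamma'$ has empty interior by Proposition 3.6. There are no ties for $\lambda<0$. For $\lambda\ge0$ outside $\Gamma$, apply Theorem 3.5(a) to the set $\Gamma'$, with $J$ large and $\eta$ small. This proves (b). By Lemma 3.7, (b) implies (c), (d) and the last assertion.

Suppose now that (a) fails. Choose $J$ and $\lambda\notin F$ so that $F\cup\{\lambda\}$ lies in the interior of $J$. Take $\Gamma$, $\kappa$ and the jump rate from the proof of Theorem 3.5(b). Write $P_z$ for the law of the chain with $k_n=\kappa(L_n)$ started at $z$. Let $T$ be the event that the chain stays in $J$. Then $P_\lambda(T)>0$, so (b) fails.

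*Failure of (c).* We let the flow record the remaining goal. Take $E=\Gamma\times\mathbb R\times\{0,1,2,\dots\}$, a single action $0$, $\alpha=1$, and
$$\phi((k,z,n),t)=(k,\ k+(z-k)e^t,\ n),\qquad r((k,z,n),0)=k .$$
At the chosen constant rate, the state jumps from $(k,z,n)$ to $(\kappa(z),z,n+1)$. The level set is $\Gamma$.

Start at $x_0=(\kappa(\lambda),\lambda,0)$ with goal $\lambda$. The second coordinate then equals $\Lambda_t$, so the tie has probability $P_\lambda(T)>0$. Conditioning on the first jump, which is almost surely finite, shows that the probability of $\{Z<\lambda'\}$ is a normalized solution, as a function of the initial state and of $\lambda'$. It differs from $U^*$ at $(x_0,\lambda)$.

*Failure of (d).* Let $p(z)=P_z(L_n\not\to+\infty)$. Then $p=1$ on $(-\infty,b_0]$ and $p=0$ on $[b_1,\infty)$. Add to the preceding model two absorbing states $\top$ and $\bot$, with $\alpha=1$ and reward rates $b_1$ and $b_0$.

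Add also an action $1$, with the same reward rate and jump rate as action $0$. Under action $1$, a jump from $(k,z,n)$ leads to $\top$ with probability $(1-2^{-n})p(z)$, and to $\bot$ otherwise. The level set is unchanged.

Fix a policy and start at $(x_0,\lambda)$. Let $N\le\infty$ be the first decision at which action $1$ is used. Couple the process with the chain $(L_n)$ by using the same holding times, so that $N$ is a stopping time of the chain.

Given $N=n$ and $L_{n+1}=z$, the probability of $Z>\lambda$ is
$$p(z)-2^{-n}p(z)I_{\{z\ge b_0\}}.$$
On $\{N=\infty\}$, we have $Z>\lambda$ exactly when $L_n\to-\infty$. The strong Markov property gives
$$p(\lambda)-P^\pi_{(x_0,\lambda)}(Z>\lambda)=\mathbb E\big[2^{-N}p(L_{N+1})I_{\{L_{N+1}\ge b_0\}};\,N<\infty\big]+P_\lambda(T,\ N=\infty).\tag{14}$$

Since $p(z)I_{\{z\ge b_0\}}\ge P_z(T)$, the right side of (14) is at least
$$\mathbb E[2^{-N};\,T,\ N<\infty]+P_\lambda(T,\ N=\infty)>0.$$
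For the policy with $N\equiv n$, it is at most $2^{-n}$. Hence $U^*(x_0,\lambda)=1-p(\lambda)$, and no policy attains this value. □

**Remark 3.9.** The last two models have bounded rates and at most two actions, so they satisfy Assumptions 3.1 and 3.2 of [12]. They contradict the uniqueness and existence assertions of [12, Theorem 3.10]. The gap is in the proof of Theorem 3.7(b) there, which uses $P(S_n<\infty)\to0$. Non-explosion does not imply this. Indeed, if a jump occurs almost surely from every state-action pair, then the zero function solves $U=MU$. This is why we normalize at large $\lambda$. Theorem 3.8 shows that normalization alone does not repair the statement.

**The value iteration algorithm.** Suppose that $A$ is finite and $\operatorname{Cap}_\beta(\Gamma')=0$. Fix $x$, a goal $\lambda\notin\Gamma$ and a tolerance $\varepsilon>0$.

**Step 1:** Put $\underline U_0=I_{(\bar r,\infty)}(\lambda)$ and $\overline U_0=I_{[0,\infty)}(\lambda)$.

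**Step 2:** Compute $\underline U_{n+1}=M\underline U_n$ and $\overline U_{n+1}=M\overline U_n$.

**Step 3:** Stop when $\overline U_n(x,\lambda)-\underline U_n(x,\lambda)<\varepsilon$.

By monotonicity, $\underline U_n\le U^*\le\overline U_n$, so the stopping rule certifies the error. The lower sequence increases, and its limit is a normalized solution because $A$ is finite. By Theorem 3.5(a) and Lemma 3.7, both limits equal $U^*(x,\lambda)$. The algorithm therefore terminates.

## 4. EXAMPLES

The first example shows the critical dimension at work. The second shows that the bound on $q_x(a)/\alpha(x)$ cannot be replaced by non-explosion.

**Example 4.1.** (Levels near a Cantor set) Let $F\subset[1,2]$ be a translate of the middle-third Cantor set. It has dimension $\log2/\log3$ and finite Hausdorff measure in that dimension. By Proposition 3.6, $\operatorname{Cap}_\beta(F)=0$ exactly when
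$$\beta\le\beta_*:=\frac{\log(3/2)}{\log(9/2)}\approx0.2696 .$$

For $\beta\le\beta_*$, including the critical value, no policy in any model of $\mathcal M_\beta(F)$ meets a goal outside $\Gamma$ exactly with positive probability. For $\beta>\beta_*$, a two-state model in the class has a stationary policy that does so. In this range the class also contains a two-action model with no optimal policy at some goal outside $\Gamma$.

**Example 4.2.** (Two levels and accelerating jumps) Let $E=\{0,1,2,\dots\}$, with trivial flow, $A=\{0,1\}$, $\alpha=1$ and $r(n,a)=a$. The state jumps from $n$ to $n+1$ at rate $n+1$. The process is non-explosive, and $\Gamma=\{0,1\}$ has no accumulation point.

Choose action $0$ when the remaining goal is at most $1/2$, and action $1$ otherwise. While the remaining goal is in $[0,1]$, its distance from the chosen level at a decision time is at most $1/2$. To leave $[0,1]$ before the next jump, the holding time must exceed $\log2$. In state $n$ this has probability $2^{-n-1}$. Thus, for every $\lambda\in(0,1)$,
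$$P^f_{(0,\lambda)}(Z=\lambda)\ge\prod_{n\ge1}(1-2^{-n})>0.28 .$$
If the jump rates are capped at any finite value, Theorem 3.5(a) with $F=\emptyset$ makes this probability zero for every policy.
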